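# On the stability of Meinardus' examples for the conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the conjugate gradient (CG) method be applied, in exact arithmetic, to a positive definite system with spectrum in $[\alpha,\beta]$, and let $\kappa=\beta/\alpha$. Let $\rho_n\le1$ be the ratio of the $n$th relative residual, in the $A^{-1}$-norm, to its Chebyshev bound. Li (*Math. Comp.*, 77 (2008), pp. 335–352) showed that $\rho_n=1$ essentially only for an example of Meinardus, and computed the residuals of that example. We extend both results to all values of $\rho_n$.

1. The Chebyshev bound can be multiplied by an explicit entropy factor that compares the system with Meinardus' example. For fixed $\kappa$ and $n\to\infty$, this factor is asymptotically attained.
2. If $\rho_n^2=1-\varepsilon$, then the eigenvalues (in a weighted mean square), the spectral weights and the earlier residuals are within $O(\sqrt\varepsilon)$ of those of Meinardus' example. The constants depend neither on the order, nor on $n$, nor on $\kappa$. The constant for the eigenvalues and the leading constant in total variation are optimal.
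3. A converse holds if $n\ge(\sqrt\kappa+1)/2$ and a fixed fraction of each of Meinardus' weights lies near its node.

## 1. Introduction

Let $A$ be a Hermitian positive definite matrix of order $N$ with eigenvalues in $[\alpha,\beta]$, where $0<\alpha<\beta$, and let $b\ne0$. Apply CG to $Ax=b$ in exact arithmetic, starting from zero. The $k$th residual $r_k$ has the least $A^{-1}$-norm among the vectors $p(A)b$ with $\deg p\le k$ and $p(0)=1$. Taking for $p$ a translated Chebyshev polynomial gives

$$
\rho_k\stackrel{\rm def}{=}\frac{\Delta^k+\Delta^{-k}}{2}\cdot\frac{\|r_k\|_{A^{-1}}}{\|r_0\|_{A^{-1}}}\le1,
\qquad \Delta=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\quad\kappa=\frac\beta\alpha. \tag{1.1}
$$

For each $n$, Meinardus [13] found a system of order $n+1$ with $\rho_n=1$, and Kaniel [10] showed that $\rho_n=1$ forces $r_{n+1}=0$. Li [11] completed the analysis of equality with two theorems. The first says that on Meinardus' example $\rho_k$ equals $\rho_k^{\rm M}$, where

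$$
(\rho_k^{\rm M})^2=\frac12\left(1+\frac{\Delta^{2k}+\Delta^{2(n-k)}}{\Delta^{2n}+1}\right),\qquad0\le k\le n. \tag{1.2}
$$

The second says that every system with $\rho_n=1$ reduces to that example after equal eigenvalues are merged and those not present in $b$ are discarded.

Neither theorem applies when, say, $\rho_n=0.99$. This suggests the question:

> *Must a system that nearly attains (1.1) at step $n$ be near Meinardus' example, uniformly in $N$, $n$ and $\kappa$?*

For fixed $n$ and $\kappa$, a qualitative answer follows by compactness. The difficulty is uniformity, because the eigenvalues of the example crowd together as $n$ grows and its weights become very unequal as $\kappa$ grows.

Greenbaum [8] determined the worst right-hand side for a given matrix and step. Liesen and Tichý [12] expressed the next-to-last residual through Lagrange polynomials, which covers systems with exactly $n+1$ distinct eigenvalues. Beckermann and Kuijlaars [1] described the influence of the spectrum and of $b$ in the sense of $n$th root asymptotics. See [2] for a recent survey. In statistics, the weights of Meinardus' example form the optimal extrapolation design of Hoel and Levine [9]. In approximation theory, Szegő's theory [14] relates extremal polynomials to the geometric mean of a weight, and [3] gives recent bounds of this kind for residual polynomials. That geometric mean is zero for the discrete measure of a matrix. We know of no earlier uniform answer to the question above.

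We show that the answer is yes. The main tool is a Szegő-type inequality that holds for discrete measures at every finite step and is an equality for Meinardus' example.

Section 2 describes the example and states three theorems, which are proved in Sections 3, 4 and 5. Section 6 contains some closing comments.

**Notation.** $\mathbb P_k$ is the space of real polynomials of degree at most $k$, and $T_k(\cos\phi)=\cos k\phi$. For a measure $\mu$ we write $\mu(F)=\int F\,d\mu$. A point $t\in[-1,1]$ is identified with the angle $\phi\in[0,\pi]$ such that $t=\cos\phi$. The imaginary unit is $\mathrm i$. We often use the nonnegative convex function
$$\Psi(y)=y-1-\log y,\qquad y>0 .$$

## 2. Meinardus' examples and main results

Put
$$\theta=\log\Delta,\qquad a=e^{-\theta},\qquad C_k=\cosh k\theta,\qquad S_k=\sinh k\theta,\qquad \xi=C_1=\frac{\kappa+1}{\kappa-1}.$$
The map $t(\lambda)=(\beta+\alpha-2\lambda)/(\beta-\alpha)$ takes $[\alpha,\beta]$ onto $[-1,1]$ and takes $0$ to $\xi$.

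Scale $b$ so that $\|b\|_{A^{-1}}=1$. Write $A=Q\Lambda Q^*$ and $b=Q\Lambda^{1/2}g$, with $Q$ unitary and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. The *measure of the system* is the probability measure $\mu$ that places mass $|g_i|^2$ at $t(\lambda_i)$ for each $i$. Every finitely supported probability measure on $[-1,1]$ arises in this way, and

$$
R_k\stackrel{\rm def}{=}\|r_k\|_{A^{-1}}^2=\min\{\mu(p^2):p\in\mathbb P_k,\ p(\xi)=1\},\qquad\rho_k^2=C_k^2R_k. \tag{2.1}
$$

Fix a step $n\ge1$. For $0\le j\le n$ let $\phi_j=j\pi/n$ and $\tau_j=\cos\phi_j$. Let $c_0=c_n=1/2$ and $c_j=1$ otherwise. A system is an *example of Meinardus* if its measure is the measure $\mu_*$ with masses

$$
m_j=\frac{\sigma c_j}{n}\,P(\phi_j)\ \text{ at }\tau_j,\qquad\text{where}\quad\sigma=\tanh n\theta,\quad P(\phi)=\frac{S_1}{\xi-\cos\phi}. \tag{2.2}
$$

This is [11, (2.8)–(2.9)], normalized so that $\sum_jm_j=1$ (see Lemma 3.1). The continuous counterpart of $\mu_*$ is the probability measure $\omega$ given by
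$$\omega(F)=\frac1\pi\int_0^\pi F(\cos\phi)P(\phi)\,d\phi .$$

To compare $\mu$ with $\mu_*$ we move its mass to the nodes, in two ways. The first is rounding. Let the cell $I_j$ consist of the points with $-\frac\pi{2n}\le\phi-\phi_j<\frac\pi{2n}$, and set
$$w_j=\mu(I_j).$$
The second uses the Fejér kernel. Set

$$
v_j=\mu(K_j),\qquad K_j(\cos\phi)=c_j\big[K(\phi-\phi_j)+K(\phi+\phi_j)\big],\qquad K(\psi)=\left(\frac{\sin n\psi}{2n\sin(\psi/2)}\right)^2. \tag{2.3}
$$

Both $w$ and $v$ are probability vectors, and both equal $m$ when $\mu=\mu_*$. We also need

$$
\delta=\frac{a(1-a^{2n})}{n(1-a^2)}=\frac1n\sum_{k=1}^na^{2k-1}<\min\left\{1,\frac{\sqrt\kappa}{4n}\right\}. \tag{2.4}
$$

Finally, for a probability measure $\nu$ on $[-1,1]$ whose absolutely continuous part is $W\,d\omega$, put $G(\nu)=\exp\omega(\log W)\in[0,1]$.

Our first result sharpens (1.1).

**Theorem 2.1.** *Consider positive definite systems with spectrum in $[\alpha,\beta]$.*

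1. *For every such system and every $n\ge1$,*
$$
\frac{\|r_n\|_{A^{-1}}}{\|r_0\|_{A^{-1}}}\le\frac{2\sqrt{E_n}}{\Delta^n+\Delta^{-n}},\qquad\text{where}\quad E_n=\prod_{j=0}^n\left(\frac{v_j/m_j+\delta}{1+\delta}\right)^{m_j}. \tag{2.5}
$$
*Moreover $E_n\le1$, with equality if and only if $v=m$.*

2. *Keep $\alpha,\beta$ fixed and take one system for each $n$. If their measures converge weakly to $\nu$, then $\limsup E_n\le G(\nu)$. For every $\nu$ with $G(\nu)>0$ there is such a sequence, with the $n$th system of order $n+1$, along which both $\rho_n^2$ and $E_n$ tend to $G(\nu)$.*

In particular, for no $\kappa$ can $E_n$ in (2.5) be replaced by $E_n^c$ with a fixed $c>1$.

For the second result, define
$$
D_{\rm eig}^2=\mu(\sin^2n\phi),\qquad D_{\rm wt}^2=\sum_{j=0}^n\big(\sqrt{w_j}-\sqrt{m_j}\big)^2 .
$$
The first quantity measures the distance from the eigenvalues to the nodes, relative to the spacing of the nodes. The second is the squared Hellinger distance between the weights. Both vanish if and only if $\mu=\mu_*$.

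**Theorem 2.2.** *Let $Ax=b\ne0$ be a positive definite system of any order with spectrum in $[\alpha,\beta]$. Let $n\ge1$ and $\varepsilon=1-\rho_n^2$. Then:*

1. $D_{\rm eig}\le\sqrt\varepsilon$.
2. $D_{\rm wt}\le3\sqrt\varepsilon$.
3. $\frac12\sum_j|w_j-m_j|\le\sqrt{\varepsilon/2}+2\varepsilon$.
4. $\big|(\rho_k/\rho_k^{\rm M})^2-1\big|\le\sqrt\varepsilon$ *for* $0\le k\le n$.
5. $\|r_k\|_{A^{-1}}/\|r_0\|_{A^{-1}}\le\sqrt\varepsilon/(S_nS_{k-n})$ *for* $k>n$.

*For all $n$, $\kappa$ and $\varepsilon\in[0,1)$, some system gives equality in item 1. For each $\kappa$, the right-hand side of item 3 cannot be replaced by $c\sqrt\varepsilon+C\varepsilon$ with constants $c<1/\sqrt2$ and $C$ independent of $n$.*

**Remark 2.1.** Both theorems of [11] are the case $\varepsilon=0$. Items 1 and 2 then give $\mu=\mu_*$, item 4 gives (1.2), and item 5 gives Kaniel's $r_{n+1}=0$.

**Remark 2.2.** Items 1 and 2 produce an extreme system near the given one. We may suppose that every cell contains an eigenvalue, since eigenvalues with $g_i=0$ can be appended without affecting CG. Form $\tilde\Lambda$ by moving each eigenvalue to the node of its cell. Form $\tilde g$ by rescaling the part of $g$ belonging to $I_j$ to length $\sqrt{m_j}$, choosing any direction if that part is zero. The system with matrix $Q\tilde\Lambda Q^*$ and right-hand side $Q\tilde\Lambda^{1/2}\tilde g$ has measure $\mu_*$. Since $|\phi-\phi_j|\le\frac\pi{2n}|\sin n\phi|$ on $I_j$,
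$$
\|g-\tilde g\|_2\le3\sqrt\varepsilon,\qquad\|(\Lambda-\tilde\Lambda)g\|_2\le\frac{\pi(\beta-\alpha)}{4n}\sqrt\varepsilon .
$$

Under two further hypotheses, the distances in items 1 and 2 determine the size of $\varepsilon$.

**Theorem 2.3.** *In the setting of Theorem 2.2, suppose that $n\ge(\sqrt\kappa+1)/2$ and that, for some $\gamma\in(0,1]$,*
$$
\mu\big(\{|\phi-\phi_j|\le\tfrac1{5n}\}\big)\ge\gamma m_j\qquad\text{for }0\le j\le n. \tag{2.6}
$$
*Then*
$$
\tfrac1{10}\big(D_{\rm eig}^2+D_{\rm wt}^2\big)\le1-\rho_n^2\le330\,\gamma^{-2}\big(D_{\rm eig}^2+D_{\rm wt}^2\big).
$$

**Remark 2.3.** The upper bound needs a condition such as (2.6). Delete $\tau_n$ from $\m_*$ and renormalize. Only $n$ eigenvalues remain, so $\rho_n=0$. Yet $D_{\rm eig}=0$ and $D_{\rm wt}^2\le2m_n\le1/n$.

## 3. Proof of Theorem 2.1

The function $P$ is the Poisson kernel of the point $a$:
$$
P(\phi)=\frac{1-a^2}{|e^{\mathrm i\phi}-a|^2}=\sum_{k\in\mathbb Z}a^{|k|}e^{\mathrm ik\phi}.
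$$
Hence, for a nonzero real polynomial $h$,

$$
\exp\omega\big(\log|h(e^{\mathrm i\phi})|^2\big)\ge h(a)^2, \tag{3.1}
$$

with equality if $h$ has no zeros in the closed unit disc.

**Lemma 3.1.** *For $F\in\mathbb P_{2n}$,*
$$\mu_*(F)=\sigma\,\omega(F)+(1-\sigma)F(\xi). \tag{3.2}$$
*Moreover $\mu_*(T_nf)=0$ if $f\in\mathbb P_n$ and $f(\xi)=0$.*

*Proof.* For a smooth even periodic function $u$, the rule
$$\frac1n\sum_{j=0}^nc_ju(\phi_j)=\frac1{2n}\sum_{j=0}^{2n-1}u(j\pi/n)$$
returns the sum of the Fourier coefficients whose index is divisible by $2n$. For $u=P$ this sum is $(1+a^{2n})/(1-a^{2n})=1/\sigma$. So (3.2) holds for $F=1$.

If $F(\xi)=0$, then $FP$ is a cosine polynomial of degree less than $2n$. The rule returns its mean, so $\mu_*(F)=\sigma\omega(F)$. Now (3.2) follows by linearity.

Finally, $\mu_*(T_nf)=\sigma\omega(T_nf)=0$, because $fP$ has degree less than $n$. ∎

The last assertion says that $T_n/C_n$ is the minimizer in (2.1) for $\mu_*$. Thus $\rho_n=1$ for $\mu_*$, which is Meinardus' result.

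The next lemma is the key step. The polynomial $q$ in its proof is the classical Bernstein–Szegő polynomial [14, §2.6].

**Lemma 3.2.** *If $F\in\mathbb P_{2n}$ is positive on $[-1,1]$, then*
$$
\mu(F)\ge\rho_n^2\Big[\mu_*(F)-\sigma\big(\omega(F)-\exp\omega(\log F)\big)\Big]. \tag{3.3}
$$

*Proof.* By the Fejér–Riesz theorem [14, §1.2], there is $h\in\mathbb P_{2n}$ with no zeros in the closed unit disc such that
$$F\big(\tfrac12(z+z^{-1})\big)=h(z)h(z^{-1}).$$
Put $X=h(a)$ and $Y=h(1/a)$. Then $XY=F(\xi)$, and $X^2=\exp\omega(\log F)$ by (3.1). Define $q\in\mathbb P_n$ by
$$q\big(\tfrac12(z+z^{-1})\big)=\tfrac12\big(z^{-n}h(z)+z^nh(z^{-1})\big).$$
On the unit circle this is the real part of $z^{-n}h(z)$, so $q^2\le F$ on $[-1,1]$. By (2.1),
$$\mu(F)\ge\mu(q^2)\ge R_n\,q(\xi)^2=\rho_n^2\,\big(q(\xi)/C_n\big)^2.$$
Since $e^{\pm n\theta}=C_n(1\pm\sigma)$,
$$
\Big(\frac{q(\xi)}{C_n}\Big)^2=\Big(X+\frac{1-\sigma}2(Y-X)\Big)^2\ge X^2+(1-\sigma)X(Y-X)=\sigma X^2+(1-\sigma)F(\xi).
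$$
Eliminating $F(\xi)$ by (3.2) gives (3.3). ∎

The $K_j$ are the even parts, suitably normalized, of the fundamental polynomials of Jackson's interpolation process [15, Ch. X]. Item 1 below is classical.

**Lemma 3.3.**

1. *We have $K_j\in\mathbb P_{2n-1}$, $K_j\ge0$ on $[-1,1]$ and $\sum_jK_j=1$. Also $K_j(\tau_j)=1$ and $K_j(\tau_i)=0$ for $i\ne j$. For $0\le k\le2n$,*
$$\sum_jT_k(\tau_j)K_j=\Big(1-\frac k{2n}\Big)T_k+\frac k{2n}T_{2n-k}. \tag{3.4}$$
2. $\sigma\,\omega(K_j)\le(1+\delta)m_j$.
3. $1-K_j\le\frac35\sin^2n\phi$ *on $I_j$.*

*Proof.* Item 1 follows from (2.3) and the expansion
$$K(\psi)=\frac1{2n}\sum_{|\ell|<2n}\Big(1-\frac{|\ell|}{2n}\Big)e^{\mathrm i\ell\psi},$$
by summation over the $2n$th roots of unity.

For item 2 put $\zeta=ae^{\mathrm i\phi_j}$, so that $\zeta^{2n}=a^{2n}$. We have
$$\sum_{\ell=0}^{2n-1}\Big(1-\frac\ell{2n}\Big)\zeta^\ell=\frac1{1-\zeta}-\frac{\zeta(1-a^{2n})}{2n(1-\zeta)^2}.$$
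The Fourier expansions of $K$ and $P$ therefore give
$$
\omega(K_j)=\frac{c_j}n\sum_{|\ell|<2n}\Big(1-\frac{|\ell|}{2n}\Big)a^{|\ell|}e^{\mathrm i\ell\phi_j}
=\frac{c_j}n\left[P(\phi_j)-\frac{1-a^{2n}}n\operatorname{Re}\frac\zeta{(1-\zeta)^2}\right].
$$
Since $|\zeta|/|1-\zeta|^2=aP(\phi_j)/(1-a^2)$, the bracket is at most $(1+\delta)P(\phi_j)$.

For item 3 let $y=n(\phi-\phi_j)\in[-\pi/2,\pi/2]$. Then $K_j(\cos\phi)\ge K(\phi-\phi_j)\ge(\sin y/y)^2$. This includes $j=0$ and $j=n$, for which the two terms in (2.3) coincide. The function
$$\frac1{\sin^2y}-\frac1{y^2}=\sum_{\ell\ne0}\frac1{(y-\ell\pi)^2}$$
is even and convex on $[-\pi/2,\pi/2]$, so it is at most $1-4/\pi^2<3/5$. Multiply by $\sin^2y=\sin^2n\phi$. ∎

*Proof of Theorem 2.1.* For item 1, take positive numbers $y_0,\dots,y_n$ and let $F=\sum_jy_jK_j$. By $e^u\ge1+u$ and the convexity of $\Psi$,
$$\omega(F)-\exp\omega(\log F)\le\omega(\Psi(F))\le\sum_j\omega(K_j)\Psi(y_j).$$
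Lemmas 3.2 and 3.3 now give

$$
\sum_jv_jy_j\ge\rho_n^2\sum_jm_j\big[y_j-(1+\delta)\Psi(y_j)\big]. \tag{3.5}
$$

Rearranging and using $\rho_n\le1$, we obtain
$$\sum_j(v_j+\delta m_j)y_j\ge(1+\delta)\rho_n^2\Big(1+\sum_jm_j\log y_j\Big).$$
Choose $y_j=(1+\delta)E_nm_j/(v_j+\delta m_j)$. Then $\sum_jm_j\log y_j=0$, and the left-hand side equals $(1+\delta)E_n$. Hence $\rho_n^2\le E_n$, which is (2.5). The statement about $E_n\le1$ is the weighted inequality of arithmetic and geometric means.

For item 2, let the measures $\mu_n$ of the systems converge weakly to $\nu$. As $n\to\infty$ we have $\sigma\to1$ and $\delta\to0$. By (3.2), $\mu_*\to\omega$ weakly. By (3.4), the measure $\tilde\mu_n$ with masses $(v_j+\delta m_j)/(1+\delta)$ at $\tau_j$ converges weakly to $\nu$.

The number $-\log E_n$ is the relative entropy of $\mu_*$ with respect to $\tilde\mu_n$, and $-\log G(\nu)$ is that of $\omega$ with respect to $\nu$. Relative entropy is jointly lower semicontinuous under weak convergence [5, Lemma 1.4.3]. Therefore $\limsup E_n\le G(\nu)$.

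It remains to construct a sequence that attains this limit. Let $G(\nu)>0$, so that $\nu$ has infinite support. The $(n+1)$-point Gauss–Lobatto rule for the measure $(\xi-t)\,d\nu$ has positive weights and is exact on $\mathbb P_{2n-1}$. Its nodes are $\pm1$ and $n-1$ interior points [6, §1.4]. Divide each weight by the value of $\xi-t$ at its node. Call the resulting measure $\nu_n$ and its total mass $Z_n$. Exactness gives

$$
\nu_n(F)-\nu(F)=(Z_n-1)F(\xi)\qquad\text{for }F\in\mathbb P_{2n}. \tag{3.6}
$$

With $F=T_{2n}$ we get $|Z_n-1|\,C_{2n}\le Z_n+1$, so $Z_n\to1$. By (3.6), $\mu_n=\nu_n/Z_n$ converges weakly to $\nu$.

Let $p$ attain $R_n$ for $\mu_n$. Let $u\in\mathbb P_{n-1}$ vanish at the interior nodes and satisfy $u(\xi)=1$. The polynomial
$$F=p^2+(1-t^2)u^2/S_1^2$$
vanishes at $\xi$ and agrees with $p^2$ at all nodes. Moreover $F(\cos\phi)=|H(e^{\mathrm i\phi})|^2$ for the real polynomial
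$$H(z)=z^n\Big[p(t)+\frac{z^{-1}-z}{2S_1}u(t)\Big],\qquad t=\tfrac12(z+z^{-1}),$$
and $H(a)=2a^n$. By (3.6), Jensen's inequality and (3.1),
$$Z_nR_n=\nu_n(F)=\nu(F)\ge\omega(FW)\ge G(\nu)\exp\omega(\log F)\ge4a^{2n}G(\nu).$$
Since $C_n\ge a^{-n}/2$, we conclude that $G(\nu)/Z_n\le\rho_n^2\le E_n$. Together with the bound on $\limsup E_n$, this shows that both sequences tend to $G(\nu)$. ∎

## 4. Proof of Theorem 2.2

Let $p_k$ be a minimizer in (2.1). For $q\in\mathbb P_k$, varying $p_k$ in the direction $q-q(\xi)p_k$ gives the usual orthogonality relation

$$
\mu(p_kq)=R_k\,q(\xi). \tag{4.1}
$$

Equip the complex functions on the support of $\mu$ with the real inner product $\langle u,u'\rangle=\operatorname{Re}\mu(u\overline{u'})$ and its norm $\|\cdot\|_\mu$. Set
$$u_k=e^{\mathrm ik\phi}p_k(\cos\phi),\qquad\Theta=u_0-C_nu_n .$$

**Lemma 4.1.** *For $k\le\ell$ we have $\langle u_k,u_\ell\rangle=C_{\ell-k}R_\ell$. Moreover $\langle\Theta,u_n\rangle=0$, and*
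$$
\varepsilon=\|\Theta\|_\mu^2=D_{\rm eig}^2+\|T_n-C_np_n\|_\mu^2. \tag{4.2}
$$

*Proof.* The first inner product is $\mu(p_\ell\,T_{\ell-k}p_k)$, so (4.1) applies with $q=T_{\ell-k}p_k\in\mathbb P_\ell$. It follows that $\langle\Theta,u_n\rangle=0$ and $\|\Theta\|_\mu^2=1-C_n^2R_n=\varepsilon$. Pointwise,
$$|\Theta|^2=|e^{-\mathrm in\phi}-C_np_n|^2=\sin^2n\phi+(T_n-C_np_n)^2. \qquad∎$$

*Proof of Theorem 2.2.* Item 1 is contained in (4.2).

Before proving items 2 and 3, we compare $v$ with $w$. At a point of $I_j$, the $\ell^1$ distance from $(K_0,\dots,K_n)$ to the coordinate vector with index $j$ is $2(1-K_j)$. Integrating, and using Lemma 3.3 and item 1, we get

$$
\sum_j|v_j-w_j|\le\tfrac65D_{\rm eig}^2\le\tfrac65\varepsilon. \tag{4.3}
$$

For item 2, note that (3.5) remains true when $\delta$ is increased to $1$. It then reads
$$\sum_jv_jy_j\ge(1-\varepsilon)\sum_jm_j(2-y_j+2\log y_j).$$
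Put $s_j=v_j/m_j$ and $y_j=2/(1+s_j)$. Then $v_jy_j=m_j(2-y_j)$. Also $2-y+2\log y\le2\log2$ for all $y>0$. Since $\sum_jm_js_j=1$, it follows that

$$
\sum_jm_j\Psi\Big(\frac{1+s_j}2\Big)=\sum_jm_j\log y_j\le\varepsilon\log2. \tag{4.4}
$$

The derivative of $u\mapsto\Psi\big(\frac{1+u^2}2\big)$ is $(u-1)\chi(u)$, where $\chi(u)=u(1+u)/(1+u^2)$. The function $\chi$ increases from $0$ to $1$ on $[0,1]$ and is at least $1$ afterwards. So for $u\ge0$,
$$
\Psi\Big(\frac{1+u^2}2\Big)=(u-1)^2\int_0^1r\,\chi(1-r+ru)\,dr\ge(u-1)^2\int_0^1r\,\chi(1-r)\,dr=(u-1)^2\,\Psi(\tfrac12).
$$
Here $\Psi(\frac12)=\log2-\frac12$. With $u=\sqrt{s_j}$, (4.4) gives
$$\sum_j\big(\sqrt{v_j}-\sqrt{m_j}\big)^2\le\frac{\log2}{\log2-1/2}\,\varepsilon\le3.6\,\varepsilon.$$
By (4.3), $\sum_j(\sqrt{v_j}-\sqrt{w_j})^2\le\sum_j|v_j-w_j|\le1.2\,\varepsilon$. As $\sqrt{3.6}+\sqrt{1.2}<3$, the triangle inequality proves item 2.

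For item 3, let $J\subset\{0,\dots,n\}$ and $s>0$. Put $F=1+s\sum_{j\in J}K_j$ and $M=\omega(F)$. Both $F$ and $M$ lie in $[1,1+s]$. From $\Psi(y)=\int_1^y(1-1/u)\,du$ we get $\Psi(y)\le(y-1)^2/(2\min\{1,y\})$. Hence
$$M-\exp\omega(\log F)\le M\,\omega\big(\Psi(F/M)\big)\le\tfrac12\,\omega\big((F-M)^2\big)\le s^2/8 .$$
Write $m(J)$ and $v(J)$ for the sums over $J$. Lemma 3.2 gives
$$1+s\,v(J)\ge(1-\varepsilon)\big(1+s\,m(J)\big)-s^2/8,$$
and therefore $m(J)-v(J)\le\varepsilon+\varepsilon/s+s/8$. Taking the infimum over $s$ and the maximum over $J$, we find
$$\tfrac12\sum_j|m_j-v_j|\le\varepsilon+\sqrt{\varepsilon/2}.$$
Item 3 now follows from (4.3).

For item 4, note that (1.2) says $(\rho_k^{\rm M})^2=C_kC_{n-k}/C_n\ge1/2$. Put $y=(\rho_k/\rho_k^{\rm M})^2$, so that $R_k=y\,C_{n-k}/(C_kC_n)$. By Lemma 4.1, the function $U=u_k-C_{n-k}u_n$ satisfies
$$
\langle\Theta,U\rangle=C_kR_k-C_nC_{n-k}R_n=\frac{C_{n-k}}{C_n}\,(y-\rho_n^2),
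$$
$$
\|U\|_\mu^2=R_k-C_{n-k}^2R_n\le\frac{C_{n-k}^2}{C_n^2}\,(2y-\rho_n^2).
$$
The Cauchy–Schwarz inequality gives $(y-\rho_n^2)^2\le\varepsilon(2y-\rho_n^2)$. Since $\rho_n^2=1-\varepsilon$, this is equivalent to $(y-1)^2\le\varepsilon$.

For item 5, Lemma 4.1 gives
$$\langle\Theta,u_k\rangle=(C_k-C_nC_{k-n})R_k=S_nS_{k-n}R_k,$$
and the left-hand side is at most $\sqrt{\varepsilon R_k}$.

We turn to optimality. Let $\mu$ be $(1-\varepsilon)\mu_*$ plus a mass $\varepsilon$ at a zero of $T_n$. Then $R_n\ge(1-\varepsilon)/C_n^2$ because $\mu\ge(1-\varepsilon)\mu_*$, and $p=T_n/C_n$ attains this value. So $1-\rho_n^2=\varepsilon=D_{\rm eig}^2$, which is equality in item 1.

Finally, fix $\kappa$ and $\eta\in(0,1)$, and choose $t_0$ with $\omega([-1,t_0])=1/2$. Let $d\nu=W\,d\omega$, where $W=1+\eta$ on $[-1,t_0]$ and $W=1-\eta$ elsewhere. Along the sequence of Theorem 2.1(2),
$$\varepsilon\to1-G(\nu)=1-\sqrt{1-\eta^2}.$$
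The cells shrink, and the limits $\nu$ and $\omega$ have no atoms. Hence $\sum_{\tau_j\le t_0}(w_j-m_j)\to\eta/2$. A bound $c\sqrt\varepsilon+C\varepsilon$ in item 3 would thus imply $\eta/2\le c\eta/\sqrt2+O(\eta^2)$ as $\eta\to0$. This forces $c\ge1/\sqrt2$. ∎

## 5. Proof of Theorem 2.3

We need a Bernstein inequality for the norm $\|u\|_*^2=\sum_jm_j|u(\phi_j)|^2$. The same notation is used for vectors indexed by $j$. In this section a polynomial $f$ is regarded as a function of $\phi$, and derivatives are taken with respect to $\phi$.

**Lemma 5.1.** *Let $n\ge(\sqrt\kappa+1)/2$, and let $f\in\mathbb P_n$ vanish at $t=\xi$. Then $\|f^{(k)}\|_*\le(k+1)n^k\|f\|_*$ for all $k\ge1$.*

*Proof.* As a Laurent polynomial in $z=e^{\mathrm i\phi}$, $f$ vanishes at $z=a$. Hence $f=(z-a)\sum_{\ell=-n}^{n-1}d_\ell z^\ell$, and
$$
\frac{\mathrm i^{-k}f^{(k)}}{z-a}=\sum_\ell\ell^kd_\ell z^\ell+\frac z{z-a}\sum_\ell\big((\ell+1)^k-\ell^k\big)d_\ell z^\ell .
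$$
By (2.2), for each $k\ge0$ the number $\|f^{(k)}\|_*^2$ is $\sigma(1-a^2)$ times the mean of $|f^{(k)}/(z-a)|^2$ over the $2n$th roots of unity. The $2n$ monomials $z^\ell$ are orthonormal for this mean. The claim follows from the bounds
$$|\ell|^k\le n^k,\qquad|(\ell+1)^k-\ell^k|\le kn^{k-1},\qquad|z-a|\ge1-a=\frac2{\sqrt\kappa+1}\ge\frac1n. \qquad∎$$

*Proof of Theorem 2.3.* The lower bound follows from items 1 and 2 of Theorem 2.2.

For the upper bound let $f=T_n-C_np_n$, which vanishes at $t=\xi$. By (4.2) and (4.1),

$$
\varepsilon=D_{\rm eig}^2+\|f\|_\mu^2,\qquad\|f\|_\mu^2=\mu(T_nf). \tag{5.1}
$$

We control $f$ near the nodes by its Taylor series, a device of Duffin and Eachus [4]. For $L>0$ put
$$B_j(L)=\sum_{k\ge1}\frac{|f^{(k)}(\phi_j)|\,L^{k-1}}{k!\,n^k}.$$
By Taylor's formula and Lemma 5.1,

$$
|f(\phi_j+\psi)-f(\phi_j)|\le n|\psi|B_j(L)\ \text{ if }n|\psi|\le L,\qquad L\|B(L)\|_*\le\big((1+L)e^L-1\big)\|f\|_*. \tag{5.2}
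$$

First take $L=1/5$, for which $(1+L)e^L-1<1/2$. Let $f_j^-$ be the minimum of $|f|$ on $|\phi-\phi_j|\le1/(5n)$. Then (5.2) gives $\|f^-\|_*\ge\frac12\|f\|_*$, while (2.6) gives $\|f\|_\mu^2\ge\gamma\|f^-\|_*^2$. Thus

$$
\|f\|_*\le2\gamma^{-1/2}\|f\|_\mu. \tag{5.3}
$$

Next take $L=\pi/2$, for which $\|B(L)\|_*\le8\|f\|_*$. On $[0,\pi/2]$ we have $y\cos y\le\sin y$ and $1-\cos y\le\sin y$. With $y=n|\phi-\phi_j|$, (5.2) therefore shows that on $I_j$
$$
\big|(T_nf)(\phi)-(T_nf)(\phi_j)\big|\le|\sin n\phi|\,\big(B_j(\pi/2)+|f(\phi_j)|\big).
$$

Let $\mu'$ equal $(m_j/w_j)\mu$ on each $I_j$. Then $\mu'(I_j)=m_j$, and $\mu'\le\mu/\gamma$ because $w_j\ge\gamma m_j$. By Lemma 3.1, $\mu_*(T_nf)=0$. Integrate the last display against $\mu'$, and apply the Cauchy–Schwarz inequality and (5.3). This gives
$$
|\mu'(T_nf)|\le\gamma^{-1/2}D_{\rm eig}\cdot9\|f\|_*\le18\gamma^{-1}D_{\rm eig}\|f\|_\mu .
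$$
Since $(\sqrt{w_j}+\sqrt{m_j})^2\le4w_j/\gamma$, we also have
$$
|(\mu-\mu')(T_nf)|\le\Big(\sum_j\frac{(w_j-m_j)^2}{w_j}\Big)^{1/2}\|f\|_\mu\le2\gamma^{-1/2}D_{\rm wt}\|f\|_\mu .
$$
Adding these bounds and using (5.1) yields $\|f\|_\mu\le\gamma^{-1}(18D_{\rm eig}+2D_{\rm wt})$. Hence
$$\varepsilon\le D_{\rm eig}^2+328\,\gamma^{-2}\big(D_{\rm eig}^2+D_{\rm wt}^2\big),$$
which implies the upper bound. ∎

## 6. Concluding remarks

The classification of the extreme systems for (1.1), and the formula for their residuals, both persist with an error of order $\sqrt{1-\rho_n^2}$ and absolute constants. The uniformity comes from three facts:

1. the identity (3.2), which trades Meinardus' weights for the Poisson kernel and one point evaluation;
2. Lemma 3.2, which compares a system with Meinardus' example on every positive polynomial of degree at most $2n$;
3. the positivity of the Fejér kernel, which keeps Lebesgue constants out of the estimates.

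The proofs use only (2.1). They therefore apply to the Euclidean residual norms of MINRES [7] on positive definite systems, with $g=Q^*b/\|b\|_2$. For the same reason, Theorem 2.2 is a stability theorem for the Hoel–Levine design, with $\rho_n^2$ as the efficiency. The factor $E_n$ depends on the moments of $\mu$ up to order $2n-1$, so (2.5) is a structural statement rather than an inexpensive stopping test.

We do not know whether (2.5) remains true with $\delta=0$ for all $n$ and $\kappa$. The constants $3$, $10$ and $330$ are not claimed to be optimal.
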